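# Byzantine-resilient federated Gaussian process regression: the optimal prediction error for every design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud and $n$ agents learn a latent function from streaming data while a fraction $\alpha$ of the agents is Byzantine. Zhang, Yuan and Zhu (2025) bound the prediction error, for $\alpha<1/4$, by a quantity that does not vanish as data accumulate. We determine the minimax prediction error over Lipschitz functions for every $\alpha<1/2$, all training inputs and all noise levels. At confidence $1-\delta\ge0.99$, our upper and lower bounds differ by a factor of at most 5. This factor tends to 1 as $\delta\to0$, uniformly over all instances. The upper bound also holds for the Hilbert space ball of any kernel, where it is equally sharp if the benign agents share a design. We then give a one-round algorithm that nearly attains the optimal error without knowing $\alpha$ or the agents' inputs, and a fusion rule that is optimal up to a constant factor.

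## 1. Introduction

In federated Gaussian process regression (GPR), agents keep their samples and send predictions to a cloud. Their predictions differ in quality, because some agents have many accurate samples near a test input and others have none. The cloud should therefore weight them by precision. A Byzantine agent, however, can falsify its precision as well as its prediction. This paper asks how much accuracy survives such attacks.

*Literature review.* Zhang, Yuan and Zhu (2022, 2025) combine nearest-neighbor GPR with a trimmed product of experts. For a Lipschitz latent function $\eta$ and $\alpha<1/4$, Theorem 1 of their 2025 paper gives an error bound at confidence $1-\delta$. That bound is never smaller than

$$\frac{\sigma_{\max}^2}{\sigma_f^2+\sigma_{\max}^2}\|\eta\|_\infty+\frac{\sigma_f^2\sigma_{\max}}{\sigma_f^2+\sigma_{\min}^2}\sqrt{2\ln(2/\delta)},\tag{1}$$

where $\sigma_f^2$ is the prior variance and $\sigma_{\min},\sigma_{\max}$ are the extreme noise levels. Neither more agents nor more samples reduce (1).

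Sharper results exist for estimating a mean. Yin et al. (2018) obtain order-optimal rates for equal batches. Peng and Neykov (2026) find the minimax risk up to constants for all $\alpha<1/2$, with identically distributed Gaussian samples. For unequal batches, Chen et al. (2023) give an upper bound that tolerates falsified batch sizes. Ng, Berrett and Yu (2026) find the minimax rate for unequal batches under random contamination, up to polylogarithmic factors. In regression, Zhao and Wan (2024) obtain rates for Lipschitz functions with random inputs and individually corrupted samples.

Sharp constants are known in more symmetric settings. Huber (1968) finds exactly minimax confidence limits for a location parameter under contamination of independent observations. Yu (2023) finds the large deviation exponents of the related coupling problem for i.i.d. sequences.

*Contributions and distinctions.* We improve the theorem of Zhang, Yuan and Zhu in three ways.

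1. We identify an explicit radius $\rho$ that equals the minimax error up to a factor $\chi(\delta)\to1$. The factor does not depend on $n$, $\alpha$, the inputs, the noise levels or the dimension. To our knowledge, this is new even for a Gaussian mean observed with unequal variances.
2. We give an algorithm that needs neither $\alpha$ nor truthful precisions. At high confidence its error is within a factor 3 of the minimax error. No algorithm that is unaware of $\alpha$ can guarantee a factor below 2.
3. We determine, up to a constant, what an agent gains by trusting its own data.

Several ingredients are borrowed. The local weights are the minimax linear weights of Sacks and Ylvisaker (1978) and Donoho (1994). Clipping likelihood ratios and inverting the resulting test is due to Huber (1965, 1968), and Zhao, Yu and Wan (2024) use Huber's loss in federated learning. Our nested projections adapt the method of Lepskii (1990), which Jain, Orlitsky and Ravindrakumar (2022) apply to an unknown corruption level. The main new step is a finite-sample converse that is uniform over unequal agents (Lemmas 4 and 5).

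*Notations and notions.* The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\xi$ denotes a standard normal variable. We write $x_+=\max\{x,0\}$ and $[x]_c=\max\{-c,\min\{x,c\}\}$ for $c\in[0,\infty]$, with the convention $0\cdot\infty=0$. The input space carries a metric $D$. The point of a closed interval $I$ nearest to $x$ is $\mathrm{proj}(x,I)$.

## 2. Preliminary

The information carried by an agent with signal-to-noise ratio $v\ge0$, when its influence is clipped at $c$, is measured by

$$h(v,c)\triangleq-\ln\mathbb E\exp\big(-[v^2+v\xi]_c\big).\tag{2}$$

Put $a=c/v$, with $a=\infty$ if $v=0$, and define

$$g(x)=vx-[vx]_c,\qquad M=\int\varphi e^{g},\qquad q_\pm=\frac{\varphi e^{\pm g}}{M},$$

$$u=\int_{-a}^aq_+,\qquad \tau=\int_a^\infty(q_+-q_-).$$

Since $g$ is odd, both $q_\pm$ are probability densities. Their total variation distance is $\tau$.

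**Lemma 1.** *The following hold.*

1. $\varphi(x\mp v)=q_\pm(x)\exp(\pm[vx]_c-h)$.
2. $\partial_vh=vu$. *For finite $c$, $\partial_ch=\tau$ and $\partial_c\tau\le-\tau(1-\tau)$.*
3. $0\le c\tau\le h\le\min\{c,v^2/2\}$.
4. $2(h-c\tau)\le v^2u$.

Section 5.1 proves the lemma. We also use three published facts.

- **F1** (Gross, 1975). If $g$ is Lipschitz and $q\propto\varphi e^g$ is a density, then $\int q\ln(q/\varphi)\le\frac12\int q\,(g')^2$.
- **F2** (Darroch, 1964; Jogdeo and Samuels, 1968). Let $N$ be a sum of independent Bernoulli variables and $b$ an integer. If $\mathbb EN\le b$, then $P(N\le b)\ge1/2$. If $\mathbb EN=b$, then $b$ is a mode of $N$.
- **F3** (Sampford, 1953). The function $\varphi(x)/\Phi(-x)$ is increasing and convex. Its slope at $0$ is $2/\pi$.

## 3. Problem formulation

### 3.1 Network model

At each instant $s$, agent $i\in\mathcal V=\{1,\dots,n\}$ observes

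$$y^{[i]}(s)=\eta(z^{[i]}(s))+e^{[i]}(s).$$

The noises are independent, $e^{[i]}(s)\sim\mathcal N(0,\sigma_i^2)$ with $\sigma_i>0$, and the inputs are arbitrary and deterministic. Fix a time $t\ge1$ and a test input $z_*$, and write $\eta_*=\eta(z_*)$.

The *design* of an agent consists of its inputs and its noise level. Each agent knows its own design, which defines

$$\langle f,f'\rangle_i=\sigma_i^{-2}\sum_{s\le t}f(z^{[i]}(s))f'(z^{[i]}(s)),\qquad\|f\|_i^2=\langle f,f\rangle_i.$$

The same notation is applied to the output vector $y^{[i]}$.

### 3.2 Attack model

An unknown set $\mathcal B$ of $b=\alpha n$ agents is Byzantine, and $\mathcal H=\mathcal V\setminus\mathcal B$ is benign. The Byzantine agents see all benign data held at time $t$. They may collude and send anything.

**Assumption 1.** $0\le\alpha<1/2$.

### 3.3 Objective

**Assumption 2.** The function $\eta$ belongs to a known convex class $\mathcal F=-\mathcal F$ that is closed under adding constants. The restrictions of $\{f\in\mathcal F:f(z_*)=0\}$ to any finite set form a compact set.

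One example is the class $\mathcal F_\ell$ of $\ell$-Lipschitz functions. Another is the class $\mathcal F_{\rm ker}$ obtained by adding constants to a centered closed ball in the reproducing kernel Hilbert space of a kernel.

Zhang, Yuan and Zhu assume that $\eta$ is Lipschitz and drawn from a Gaussian process with a known kernel. In that setting, take $\ell$ to be the $(1-\delta')$-quantile of the Lipschitz constant under the prior. Conditioning on $\eta$ then gives all our upper bounds, with $\delta'$ added to the failure probability.

A *protocol* is any procedure that computes a prediction $\hat\mu$ from the datasets held at time $t$. It may be randomized and interactive, and it may transmit raw data.

Fix $b$ and the list of benign designs. The *minimax error* $R^*(\delta)$ is the infimum of all $R$ for which some protocol satisfies

$$P(|\hat\mu-\eta_*|>R)\le\delta$$

for every $\eta\in\mathcal F$, every placement of the benign designs among the $n$ agents, and every attack. This benchmark may be tailored to $b$ and to the list, but it is not told who holds which design. We aim to compute $R^*(\delta)$ and then to approach it without such knowledge.

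## 4. Byzantine-resilient federated GPR

### 4.1 Algorithm statement

We retain the three-module architecture of Zhang, Yuan and Zhu and replace each module. Choose $\delta\in(0,1)$, $\gamma>1$, $r_1>0$, and radii $r_k=r_1\gamma^{k-1}$ for $1\le k\le K$. Set

$$K'=\lceil\log_\gamma(2n)\rceil,\qquad L=\ln\frac{2KK'}{\delta},\qquad c_j=4\gamma^{1-j}L\quad(1\le j\le K').$$

#### 4.1.1 Agent-based local GPR

For $r\ge0$, let $f_{i,r}$ minimize $\|f\|_i$ over all $f\in\mathcal F$ with $f(z_*)=r$. Define a signal-to-noise ratio, a weight and a prediction by

$$v_i(r)=\|f_{i,r}\|_i,\qquad p_i(r)=\langle f_{i,r},1\rangle_i,\qquad\check\mu_i(r)=\frac{\langle f_{i,r},y^{[i]}\rangle_i}{p_i(r)}.$$

First-order optimality gives

$$\langle f_{i,r},f\rangle_i\ge v_i(r)^2\quad\text{for all }f\in\mathcal F\text{ with }f(z_*)=r.\tag{3}$$

Taking $f\equiv r>0$ shows that $p_i(r)\ge v_i(r)^2/r$. If $p_i(r)=0$, then $f_{i,r}$ vanishes at the agent's inputs, and we set $\check\mu_i(r)=0$. The agent sends the three numbers for each $r_k$.

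For $\mathcal F_\ell$, one can take $f_{i,r}=(r-\ell D(\cdot,z_*))_+$, because every competitor is at least this large in absolute value. The prediction is then a weighted local average, and each new sample updates the message in $O(K)$ operations.

#### 4.1.2 Cloud-based aggregated GPR

Primes denote received values. Malformed messages are replaced by zeros, so $p_i',v_i'\ge0$. Define the clipped score

$$G_{r,c}(\theta)=\sum_{i\in\mathcal V}\big[p_i'(r)(\check\mu_i'(r)-\theta)\big]_c .$$

It is continuous and nonincreasing in $\theta$, and it has a zero. When $c=\infty$, the weighted mean used by a product of experts is such a zero. The cloud proceeds in three steps.

*Step 1.* Compute the nonempty closed intervals $I_{kj}=\{\theta:|G_{r_k,c_j}(\theta)|\le L\}$.

*Step 2.* For each $k$, start from $m_k=0$ and update $m_k\leftarrow\mathrm{proj}(m_k,I_{kj})$ for $j=1,\dots,K'$.

*Step 3.* Start from $\hat\mu=m_1$ and update $\hat\mu\leftarrow\mathrm{proj}(\hat\mu,[m_k-r_k,m_k+r_k])$ for $k=1,\dots,K$. Broadcast $\hat\mu$.

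Each score is piecewise linear, so these steps cost $O(KK'n\log n)$ operations.

If the cloud knows an integer $\bar b\ge b$, it can also report its uncertainty. Let $\hat r$ be the smallest $r_k$ for which

$$\max_j\Big\{\sum_{i\in\mathcal V}h(v_i'(r_k),c_j)-2\bar bc_j\Big\}\ge2L,\tag{4}$$

with $\hat r=\infty$ if there is none.

#### 4.1.3 Agent-based fused GPR

Write $\Lambda=\ln(2/\delta)$ and $\rho^{[i]}=\min\{r:v_i(r)^2\ge2\Lambda\}$. Agent $i$ projects the broadcast value onto its own confidence interval:

$$\tilde\mu_i=\mathrm{proj}\big(\hat\mu,\,[\check\mu_i(\rho^{[i]})-\rho^{[i]},\ \check\mu_i(\rho^{[i]})+\rho^{[i]}]\big).$$

### 4.2 Performance guarantee

For $A>0$, define

$$F(r,c)=\sum_{i\in\mathcal H}h(v_i(r),c)-bc,\qquad J(r)=\max_{c\in[0,\infty]}F(r,c),$$

$$\rho(A)=\min\{r\ge0:J(r)\ge A\}.$$

Thus $F$ is the clipped information of the benign agents minus the largest possible influence of the attackers. We write $\bar\rho(A)\in(0,\infty]$ for the same radius with $b$ replaced by $2\bar b$ in $F$.

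**Lemma 2.** *Under Assumptions 1 and 2, the following hold.*

1. *The radius $\rho(A)$ is finite, and $J(\rho(A))=A$.*
2. *For $\lambda\ge1$, $v_i(\lambda r)\ge\lambda v_i(r)$ and $J(\lambda r)\ge\lambda^2J(r)$. Hence $\rho(\lambda^2A)\le\lambda\rho(A)$.*
3. *If $J(r)\ge A+1$, then $F(r,c)\ge A$ for some $c\in[A/n,2A]$.*

Section 5.2 proves the lemma. The next assumption is used only for lower bounds.

**Assumption 3.** For each $r$, the minimizer $f_{i,r}$ can be chosen to be the same for all $i\in\mathcal H$.

For $\mathcal F_\ell$, this holds for *all* designs. For any other class, including $\mathcal F_{\rm ker}$, it holds when the benign agents share a design.

For $\delta<1/4$, put

$$W(x)=\max\Big\{2x,\ \frac{(\Lambda-\ln8-x)_+^2}{7}\Big\},\qquad\chi(\delta)=\exp\int_0^\Lambda\frac{dx}{W(x)}<\infty.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

**Part I** (Minimax error). *Let $r=\rho(\Lambda)$ and let $c$ maximize $F(r,\cdot)$. With probability at least $1-\delta$, every zero of $G_{r,c}$ is within $\rho(\Lambda)$ of $\eta_*$. If Assumption 3 also holds and $\delta<1/4$, then*

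$$\frac{\rho(\Lambda)}{\chi(\delta)}\le R^*(\delta)\le\rho(\Lambda).$$

*For $\delta\le0.01$, we have $\chi(\delta)\le\min\{5,\,e^{6/\sqrt\Lambda}\}$.*

**Part II** (Cloud-based aggregated GPR: Mean). *Let $\Lambda'=2\gamma L+1$ and suppose that $\rho(\Lambda')\le r_K$. With probability at least $1-\delta$, the output of Steps 1–3 satisfies*

$$|\hat\mu-\eta_*|\le2\max\{r_1,\gamma\rho(\Lambda')\}\le2\max\big\{r_1,\ \gamma\sqrt{\Lambda'/\Lambda}\,\rho(\Lambda)\big\}.$$

**Part III** (Cloud-based aggregated GPR: Uncertainty). *If $b\le\bar b$, then $|\hat\mu-\eta_*|\le2\hat r$ with probability at least $1-\delta$. If also $\bar\rho(\Lambda')\le r_K$, then $\hat r\le\max\{r_1,\gamma\bar\rho(\Lambda')\}$ under every attack.*

The proof is in Section 5.3. The rule in Part I uses $b$ and the benign designs to select $(r,c)$, whereas Steps 1–3 use neither.

Under Assumption 3, if $r_1\le\rho(\Lambda')\le r_K$, the bound in Part II is at most $2\gamma\chi(\delta)\sqrt{\Lambda'/\Lambda}\,R^*(\delta)$. For fixed $\delta$ and $\gamma$, this factor is of order $\sqrt{\ln(2KK')}$, and we do not claim that this order is necessary. As $\delta\to0$ with $\ln(KK')=o(\Lambda)$, the factor tends to $(2\gamma)^{3/2}$, which is below 3 for $\gamma\le1.04$.

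A closed-form bound makes the comparison with (1) direct.

**Corollary 1.** *Let $\mathcal F=\mathcal F_\ell$. Suppose that $m>b$ benign agents each have noise level at most $\sigma$ and at least $k\ge1$ inputs within distance $d$ of $z_*$. Then*

$$\rho(A)\le\ell d+\frac{\sigma}{\sqrt k}\left(\Phi^{-1}\Big(\frac{m+b}{2m}\Big)+\sqrt{\frac{2\pi A}{m-b}}\right).$$

Take $m=n-b$ and $k=1$, and let $d^{\max}$ be the largest dispersion of the agents' inputs. The corollary gives

$$\rho(\Lambda)\le\ell d^{\max}+\sigma_{\max}\left(\Phi^{-1}\Big(\frac1{2(1-\alpha)}\Big)+\sqrt{\frac{2\pi\Lambda}{(1-2\alpha)n}}\right).$$

Unlike (1), this has no term in $\|\eta\|_\infty$. For $\alpha\le1/4$, its noise term is $O(\sigma_{\max}(\alpha+\sqrt{\Lambda/n}))$. Moreover, $\rho(\Lambda)\to0$ as $t\to\infty$ whenever each neighborhood of $z_*$ is sampled infinitely often by more than $b$ benign agents.

A benign agent can trust its own data, so it may do better than the cloud. Define $R_i^*(\delta)$ like $R^*(\delta)$, but with the prediction made by the agent that holds the $i$-th benign design.

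**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $i\in\mathcal H$.*

**Part I** (Agent-based fused GPR: Mean). *With probability at least $1-\delta$, for every broadcast value $\hat\mu$,*

$$|\tilde\mu_i-\eta_*|\le\min\{|\hat\mu-\eta_*|,\ 2\rho^{[i]}\}.$$

**Part II** (Agent-based fused GPR: Optimality). *If Assumption 3 holds and $\delta<1/4$, then*

$$R_i^*(\delta)\ge\frac{\min\{\rho(\Lambda),\rho^{[i]}\}}{\sqrt2\,\chi(\delta)}.$$

Sections 5.4 and 5.5 prove Corollary 1 and Theorem 2.

**Remark 1** (Online use). For a finite test set $\mathcal Z_*$, use the level $\delta/(t(t+1)|\mathcal Z_*|)$ at time $t$. By a union bound, each upper bound then holds at all times and test inputs simultaneously, with probability at least $1-\delta$.

**Remark 2** (Public designs). Suppose instead that all $n$ designs are public and that the attacker selects $b$ agents after seeing the data. Part I of Theorem 1 then holds with $(\mathcal H,b)$ replaced by $(\mathcal V,2b)$, and its rule needs only $b$. In the upper bound, replacing $b$ messages changes the score by at most $2bc$. In the lower bound, two data arrays that differ in at most $2b$ agents are each within $b$ replacements of a common array. The rest of the proof is unchanged.

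## 5. Proofs

### 5.1 Proof of Lemma 1

Since $\varphi(x\mp v)=\varphi(x)e^{\pm vx-v^2/2}$, definition (2) gives

$$h=\frac{v^2}2-\ln M,\qquad M=\mathbb E\cosh\big((v|\xi|-c)_+\big).\tag{5}$$

This proves claim 1. The other claims are immediate when $v=0$ or $c=\infty$, so we exclude these cases.

We have $-\partial_cM=\mathbb E\sinh((v|\xi|-c)_+)=\tau M$ and $\partial_c^2M=(1-u)M$. Therefore $\partial_ch=\tau$ and $\partial_c\tau=\tau^2-(1-u)$. The latter is at most $-\tau(1-\tau)$ because $\tau\le1-u$.

On $|x|>a$ we have $q_+'=(v-x)q_+$. Since $q_+(a)=q_+(-a)$, integration yields

$$\int_{|x|>a}xq_+=v(1-u).\tag{6}$$

Hence $\partial_vh=v-\int_{|x|>a}xq_+=vu$, which completes claim 2.

The function $h(v,\cdot)$ is concave and vanishes at $0$, so $c\tau\le h$. The bounds $h\le c$ and $h\le v^2/2$ follow from (2) and (5). This proves claim 3.

Finally, (6) gives $\int gq_+=v^2(1-u)-c\tau$. Fact F1 therefore reads

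$$v^2(1-u)-c\tau-\ln M\le\tfrac12v^2(1-u).$$

Substituting $\ln M=v^2/2-h$ proves claim 4. ∎

### 5.2 Proof of Lemma 2

We first derive an identity that the lower bound will also use. For nonnegative numbers $v_0,v_1,\dots,v_m$ and an integer $b\ge0$, let

$$S(\lambda)=\frac{\lambda^2v_0^2}{2}+\max_{c\in[0,\infty]}\Big\{\sum_{i=1}^mh(\lambda v_i,c)-bc\Big\}.\tag{7}$$

The index $0$ will represent a trusted agent.

If $b=0$, take the maximizer $c=\infty$. If $b\ge1$, a finite maximizer exists because $h\le v^2/2$. Let $u_i,\tau_i$ be evaluated at $(\lambda v_i,c)$. In both cases,

$$\sum_{i=1}^m\tau_i\le b,\quad\text{with equality if }c>0.\tag{8}$$

Put $V(\lambda)=\lambda^2\big(v_0^2+\sum_{i\ge1}v_i^2u_i\big)$. Since $0\le\partial_vh\le v$ for all $c$, the maximum in (7) is nondecreasing and locally Lipschitz in each $\lambda v_i$.

Freezing $c$ at its maximizer gives a differentiable minorant of $S$ that touches $S$ at $\lambda$. Wherever $S$ is differentiable, the two derivatives agree. By (8), we also have $S=\lambda^2v_0^2/2+\sum_i(h(\lambda v_i,c)-c\tau_i)$. Claims 2 and 4 of Lemma 1 now give

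$$\lambda S'(\lambda)=V(\lambda)\ge2S(\lambda)\quad\text{for almost every }\lambda>0.\tag{9}$$

In particular, $S(\lambda)/\lambda^2$ is nondecreasing.

*Claim 1.* The number $v_i(r)$ is the distance from the constant vector $-r$ to a compact set containing $0$. It is thus continuous, vanishes at $0$, and tends to infinity with $r$. Hence $J$ is continuous and $J(0)=0$. For each finite $c$, $F(r,c)\to(n-2b)c$ as $r\to\infty$. Since $n>2b$, the function $J$ is unbounded.

*Claim 2.* The function $f_{i,\lambda r}/\lambda$ lies in $\mathcal F$ and equals $r$ at $z_*$. So $v_i(r)\le v_i(\lambda r)/\lambda$. Monotonicity of $h$ and (9), with $v_0=0$, give the rest.

*Claim 3.* Write $F(c)=F(r,c)$, and suppose that $F<A$ on $[0,2A]$. A maximizer $c^*$ then exceeds $2A$. Concavity gives

$$0\le F'(c)\le\frac{F(2A)}{2A}<\frac12\qquad(2A\le c<c^*).$$

Let $N$ be a sum of independent Bernoulli variables with parameters $\tau(v_i(r),c)$, $i\in\mathcal H$. Then $\mathbb E(N-b)=F'(c)$. Because $N-b$ is an integer, $\mathbb E[(N-b)(N-b-1)]\ge0$. Hence $\mathrm{Var}\,N\ge F'(1-F')\ge F'/2$.

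By Lemma 1, $F''\le-\mathrm{Var}\,N\le-F'/2$ on $[2A,c^*)$. Integrating gives $J(r)-F(2A)\le2F'(2A)<1$, a contradiction. Thus $F(c)\ge A$ for some $c\le2A$. Since $F(c)\le nc$, we also have $c\ge A/n$. ∎

The argument for claim 3 applies with any nonnegative integer in place of $b$.

### 5.3 Proof of Theorem 1

*Roadmap.* Lemma 3 controls the score under all attacks and gives the upper bounds. Lemma 4 couples the data generated by two opposite functions so that few agents differ. Lemma 5 absorbs the loss in that coupling by shrinking the functions slightly. An attack then turns the coupling into the lower bound.

**Lemma 3.** *Fix $r>0$, $x\in\mathbb R$ and $c\ge0$, with $c$ finite if $b\ge1$. With probability at least $1-2e^{x-F(r,c)}$, the following hold for all Byzantine messages:*

$$G_{r,c}(\eta_*-r)>x,\qquad G_{r,c}(\eta_*+r)<-x.$$

*Proof.* Write $v_i=v_i(r)$. For $i\in\mathcal H$, we have $\langle f_{i,r},e^{[i]}\rangle_i=v_i\xi_i$ with independent standard normal $\xi_i$. Apply (3) to the two functions $r\pm(\eta-\eta_*)$. Each Byzantine term lies in $[-c,c]$, so

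$$\pm G_{r,c}(\eta_*\mp r)\ge\sum_{i\in\mathcal H}[v_i^2\pm v_i\xi_i]_c-bc.$$

Call the right side $Z_\pm$. By (2), $\mathbb Ee^{-Z_\pm}=e^{-F(r,c)}$. Markov's inequality gives $P(Z_\pm\le x)\le e^{x-F(r,c)}$. ∎

Call two vectors indexed by $0,\dots,m$ *close* if they agree at index $0$ and differ in at most $b$ coordinates.

**Lemma 4.** *Let $v=(v_0,\dots,v_m)$, and let $S,V$ be as in Section 5.2. For each $\lambda>0$, some coupling of $\mathcal N(\lambda v,I)$ and $\mathcal N(-\lambda v,I)$ produces close vectors with probability at least*

$$\tfrac12\exp\big(-S(\lambda)-\sqrt{7V(\lambda)}\big).$$

*Proof.* Absorb $\lambda$ into $v$. Use the maximizer $c$ of (7) at indices $i\ge1$, and the clipping level $\infty$ at index $0$. Let $\psi_i(x)$ be $v_ix$ clipped at the corresponding level.

*Step 1: a tilted coupling.* Under a law $\Pi$, let the pairs $(X_i,X_i')$ be independent maximal couplings of $q_{i,+}$ and $q_{i,-}$. Pair $i$ disagrees with probability $\tau_i$, and in that case $\psi_i(X_i)=c$ and $\psi_i(X_i')=-c$. When it agrees, the common value has the even subdensity $\varphi e^{-|g_i|}/M_i$. Pair $0$ always agrees.

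Let $N$ count the disagreements, and let $T$ be the sum of $\psi_i(X_i)$ over the agreeing pairs. By claim 1 of Lemma 1, the densities of $\mathcal N(\pm v,I)$ relative to the two marginals of $\Pi$, evaluated at $X$ and $X'$ respectively, are

$$\exp\big(-S-c(b-N)\pm T\big).$$

Therefore the measure

$$\mathbf 1_{\{N\le b\}}\exp\big(-S-c(b-N)-|T|\big)\,d\Pi$$

has marginals dominated by $\mathcal N(\pm v,I)$. It is supported on close pairs. Adding the normalized product of the two leftover marginals extends it to a coupling. It remains to prove

$$Q\triangleq\mathbb E_\Pi\big[e^{-c(b-N)-|T|}\mathbf 1_{\{N\le b\}}\big]\ge\tfrac12e^{-\sqrt{7V}}.\tag{10}$$

If $b=0$, then $N=0$ and $T\sim\mathcal N(0,V)$, so Jensen's inequality suffices. Assume from now on that $b\ge1$.

*Step 2: second moments.* Let $w_i=\mathbb E_\Pi[\psi_i(X_i)^2\mathbf 1_{\{X_i=X_i'\}}]$. Recall that $\int_{-a}^ax^2\varphi=\int_{-a}^a\varphi-2a\varphi(a)$ and $a\Phi(-a)\le\varphi(a)$. These give

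$$w_i\le\frac{v_i^2}{M_i}\int\min\{x^2,a_i^2\}\varphi\le\frac{v_i^2}{M_i}\int_{-a_i}^{a_i}\varphi=v_i^2u_i.$$

Thus $\sum_{i\ge0}w_i\le V$.

For $i\ge1$, the pair agrees at a point outside $[-a_i,a_i]$ with probability $1-\tau_i-u_i$. Hence $c^2(1-\tau_i-u_i)\le w_i$. Lemma 1 also gives $c\tau_i\le v_i^2/2$. Consequently

$$\min\{c,1\}^2\tau_i(1-\tau_i)\le c\tau_iu_i+c^2(1-\tau_i-u_i)\le\tfrac32v_i^2u_i.$$

Summing over $i$ yields

$$\min\{c,1\}^2\,\mathrm{Var}\,N\le\tfrac32V.\tag{11}$$

Given the set of agreeing pairs, the terms of $T$ are independent and symmetric. For any event $\mathcal E$ of positive probability determined by $N$, Bayes' rule therefore gives

$$\mathbb E[T^2\mid\mathcal E]=\sum_iw_i\,\frac{\Pi(\mathcal E\mid X_i=X_i')}{\Pi(\mathcal E)}.\tag{12}$$

*Step 3: the case $c\le1$.* Take $\mathcal E=\{N\le b\}$. By (8) and F2, $\Pi(\mathcal E)\ge1/2$, so (12) is at most $2V$. If $c>0$, then $\mathbb EN=b$, and (11) gives

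$$\mathbb E[c(b-N)\mid\mathcal E]\le2c\,\mathbb E(b-N)_+=c\,\mathbb E|N-b|\le\sqrt{3V/2}.$$

This bound is trivial if $c=0$. Jensen's inequality, conditionally on $\mathcal E$, yields

$$Q\ge\tfrac12\exp\big(-\sqrt{3V/2}-\sqrt{2V}\big).\tag{13}$$

*Step 4: the case $c>1$.* Take $\mathcal E=\{N=b\}$. By (8) and F2, $b$ is a mode of $N$. Let $N_{-i}$ count the disagreements outside index $i$. Then

$$\Pi(\mathcal E\mid X_i=X_i')=\Pi(N_{-i}=b)\le\Pi(N=b)+\Pi(N=b+1)\le2\Pi(\mathcal E).$$

So (12) is again at most $2V$.

Adding an independent uniform variable on $[0,1]$ to $N$ produces a density bounded by $\Pi(\mathcal E)$. A density bounded by $p$ has variance at least $1/(12p^2)$. Hence

$$\Pi(\mathcal E)\ge(1+12\,\mathrm{Var}\,N)^{-1/2}\ge\tfrac12e^{-\sqrt{\mathrm{Var}\,N}}\ge\tfrac12e^{-\sqrt{3V/2}},$$

where we used $1+12s^2\le4e^{2s}$ for $s\ge0$, and then (11). Conditional Jensen again gives (13).

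Since $(\sqrt{3/2}+\sqrt2)^2<7$, inequality (13) implies (10). ∎

**Lemma 5.** *Suppose that $\delta<1/4$, $S(1)\le\Lambda$ and $0<\lambda_0<1/\chi(\delta)$. Then the probability bound in Lemma 4 exceeds $2\delta$ for some $\lambda\in(\lambda_0,1]$.*

*Proof.* Otherwise $S+\sqrt{7V}\ge\ln(1/(4\delta))=\Lambda-\ln8$ throughout $(\lambda_0,1]$. Together with (9), this gives $\lambda S'(\lambda)\ge W(S(\lambda))$ almost everywhere on that interval. Since $S$ is absolutely continuous,

$$\ln\frac1{\lambda_0}\le\int_{\lambda_0}^1\frac{S'(\lambda)}{W(S(\lambda))}\,d\lambda\le\int_0^\Lambda\frac{dx}{W(x)}=\ln\chi(\delta).$$

This contradicts the choice of $\lambda_0$. ∎

**Part I.** *Upper bound.* Apply Lemma 3 with $x=0$ and $F(r,c)=\Lambda$. With probability at least $1-\delta$, monotonicity places every zero of $G_{r,c}$ in $[\eta_*-r,\eta_*+r]$.

*Lower bound.* Let $r=\rho(\Lambda)$, let $0<R<r/\chi(\delta)$, and fix a protocol. Let $f$ be the common minimizer at radius $r$. Apply Lemma 5 with $v_0=0$, $v_i=\|f\|_i$ for $i\in\mathcal H$, and $\lambda_0=R/r$. We obtain $\lambda\le1$ with $\lambda r>R$. Both functions $\pm\lambda f$ belong to $\mathcal F$.

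Under $\eta=\pm\lambda f$, the coordinate of $y^{[i]}$ along $f/v_i$ has law $\mathcal N(\pm\lambda v_i,1)$. The orthogonal component is independent of that coordinate and has the same law under both signs. If $v_i=0$, the whole vector has the same law under both signs.

Couple the coordinates by Lemma 4 and make the orthogonal components equal. This gives benign data arrays $Y^+$ and $Y^-$ that differ in at most $b$ agents on an event $\mathcal C$ with $P(\mathcal C)>2\delta$.

On $\mathcal C$, build a list of $n$ datasets, each with its design:

- include one copy of $Y_i^+$ wherever $Y_i^+=Y_i^-$;
- include both $Y_i^+$ and $Y_i^-$ wherever they differ;
- fill the remaining places with a fixed dummy dataset.

Distribute the list to the agents by a uniformly random permutation, and let every agent follow the protocol. In world $\pm$, declare the holders of $Y^\pm$ benign. Outside $\mathcal C$, world $\pm$ uses $Y^\pm$ and $b$ dummy datasets, again randomly permuted.

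In each world, the placement of the benign designs is uniform and independent of the benign data. The Byzantine agents can draw their datasets from the conditional law given that placement and those data. Each world is therefore a mixture, over placements, of admissible attacks.

On $\mathcal C$, the two executions coincide when they use the same random seeds. The two values of $\eta_*$ are $2\lambda r>2R$ apart, so the error exceeds $R$ in at least one world. The two failure probabilities thus sum to more than $2\delta$. For some sign and some fixed placement, the failure probability exceeds $\delta$. Hence $R^*(\delta)\ge r/\chi(\delta)$.

*Bounds on $\chi$.* Put $\omega=1-(\ln8)/\Lambda$. Splitting the integral at $x_0\in(0,\omega\Lambda)$ gives

$$\ln\chi\le\frac12\ln\frac\Lambda{x_0}+\frac{7x_0}{\omega\Lambda(\omega\Lambda-x_0)}.\tag{14}$$

For $\delta=0.01$ and $x_0=1/2$, the right side is below $1.59<\ln5$. The substitution $x=\Lambda s$ in the integral shows that $\chi$ decreases as $\Lambda$ grows. Thus $\chi\le5$ for $\delta\le0.01$.

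In this range, $\sqrt\Lambda\ge2.3$ and $\omega\ge0.6$, so $\ln\omega\ge-(1-\omega)/\omega\ge-2/\sqrt\Lambda$. Taking $x_0=\Lambda e^{-6/\sqrt\Lambda}$ gives $\omega\Lambda/x_0-1\ge4/\sqrt\Lambda$. Then (14) is at most $(3+7/2.4)/\sqrt\Lambda<6/\sqrt\Lambda$.

**Part II.** Let $k_*$ be the smallest index for which $F(r_{k_*},c_{j_*})\ge2L$ for some $j_*$. Both indices are deterministic.

We first bound $k_*$. Suppose that $r_k\ge\rho(\Lambda')$. Lemma 2, with $A=2\gamma L$, gives $c\in[2\gamma L/n,4\gamma L]$ such that $F(r_k,c)\ge2\gamma L$. Some $c_j$ lies in $[c/\gamma,c]$, and concavity gives $F(r_k,c_j)\ge2L$. Hence $k_*$ exists and

$$r_{k_*}\le\max\{r_1,\gamma\rho(\Lambda')\}.\tag{15}$$

For $k\ge k_*$, monotonicity in $r$ gives $F(r_k,c_{j_*})\ge2L$. Concavity in $c$ then gives $F(r_k,c_j)\ge0$ for $j>j_*$. Apply Lemma 3 to these pairs, with $x=L$ when $j=j_*$ and $x=-L$ when $j>j_*$. All its conclusions hold together with probability at least $1-2KK'e^{-L}=1-\delta$.

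On this event, fix $k\ge k_*$ and put $T_k=[\eta_*-r_k,\eta_*+r_k]$. By continuity and monotonicity of the score,

$$I_{kj_*}\subseteq T_k,\qquad I_{kj}\cap T_k\ne\emptyset\quad(j>j_*).$$

In Step 2, the projection with index $j_*$ moves $m_k$ into $T_k$. Projecting a point of $T_k$ onto an interval that meets $T_k$ keeps it in $T_k$. Thus the final value satisfies $|m_k-\eta_*|\le r_k$.

In Step 3, the projection with index $k_*$ leaves $\hat\mu$ within $2r_{k_*}$ of $\eta_*$. Every later interval contains $\eta_*$, so later projections cannot increase the error. Therefore

$$|\hat\mu-\eta_*|\le2r_{k_*}.\tag{16}$$

Combining (15), (16) and claim 2 of Lemma 2 proves Part II.

**Part III.** Suppose that (4) holds at $r_k$ with index $j$. Each Byzantine term in (4) is at most $c_j$, and $b\le\bar b$, so $F(r_k,c_j)\ge2L$. Thus $k_*$ exists and $r_{k_*}\le\hat r$. The proof of (16) used only the existence of $k_*$, so the first claim follows.

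The Byzantine terms in (4) are also nonnegative. Dropping them and repeating the proof of (15), with $2\bar b$ in place of $b$, gives the second claim. ∎

### 5.4 Proof of Corollary 1

Put $p_0=(m-b)/(2m)$ and $s_0=\Phi^{-1}(1-p_0)\ge0$. For $s\ge s_0$, let $r=\ell d+\sigma s/\sqrt k$. Each of the $m$ agents has $v_i(r)\ge s$.

Let $X\sim\mathcal N(s,1)$. By (5),

$$\mathbb Ee^{-c\,\mathrm{sgn}X}=e^{-s^2/2}\,\mathbb E\cosh(s|\xi|-c)\ge e^{-h(s,c)}.$$

With $p=\Phi(-s)\le p_0$, it follows that

$$\frac{J(r)}m\ge\max_{c\ge0}\big\{2p_0c-\ln(1-p+pe^{2c})\big\}=p_0\ln\frac{p_0}{\Phi(-s)}+(1-p_0)\ln\frac{1-p_0}{\Phi(s)}.$$

The right side and its derivative vanish at $s=s_0$. By F3, its second derivative is at least $2p_0/\pi$ for $s\ge0$. Hence $J(r)\ge(m-b)(s-s_0)^2/(2\pi)$. Now take $s=s_0+\sqrt{2\pi A/(m-b)}$. ∎

### 5.5 Proof of Theorem 2

**Part I.** Apply Lemma 3 to agent $i$ alone, with $b=0$, $c=\infty$, $x=0$ and $r=\rho^{[i]}$. The local interval contains $\eta_*$ with probability at least $1-\delta$. On this event, projection onto it cannot increase the distance to $\eta_*$. The interval has length $2\rho^{[i]}$, which gives the other bound.

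**Part II.** Put $r=\min\{\rho(\Lambda),\rho^{[i]}\}/\sqrt2$. By Lemma 2, $v_i(r)^2/2\le\Lambda/2$ and $J(r)\le\Lambda/2$. In (7), give index $0$ to agent $i$ and the remaining indices to the other benign agents. Since $h\ge0$, we have $S(1)\le\Lambda$.

Repeat the lower-bound construction of Section 5.3. Close vectors agree at index $0$, so on $\mathcal C$ the predicting agent has the same label and data in both worlds. It is benign in both and receives the same messages. The same argument gives $R_i^*(\delta)\ge r/\chi(\delta)$. ∎

## 6. Examples

Both examples are analytical. They use $\mathcal F_\ell$, three agents and a common noise level $\sigma$.

### 6.1 Falsified precision

Let two benign agents each sample $z_*$ a total of $t$ times. Corollary 1 gives $\rho(\Lambda)=O(\sigma\sqrt{\Lambda/t})$, whatever the third agent reports.

If that agent claims to hold one sample, the rule of Chen et al. (2023) truncates all three batch sizes to one. Its error bound then does not decrease with $t$, and neither does (1). Both bounds can therefore exceed the minimax error by an arbitrarily large factor.

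### 6.2 The cost of not knowing $\alpha$

Let agent 1 sample at $z_*$, and let agents 2 and 3 sample at distance $d$ from it, with $\ell d>0$. Put $f=(\ell d-\ell D(\cdot,z_*))_+$. Consider two worlds.

- In the first, $\eta=f$ and all agents are benign. Corollary 1 gives $R^*=O(\sigma)$.
- In the second, $\eta=-f$ and agent 1 is Byzantine and simulates data from $f$. Corollary 1 gives $R^*\le\ell d+O(\sigma)$.

The messages have the same law in both worlds, while the values of $\eta_*$ differ by $2\ell d$. Let $\sigma\to0$. A protocol that guarantees error $CR^*(\delta)$ in both worlds, with $\delta<1/2$, must have $C\ge2$.

## 7. Conclusion

For Lipschitz latent functions, the radius $\rho$ describes the minimax error of Byzantine-resilient federated prediction for every design and every $\alpha<1/2$. Its constant is exact in the high-confidence limit, and a one-round algorithm nearly attains it without knowing $\alpha$.

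Unlike the algorithm of Zhang, Yuan and Zhu, ours uses the class $\mathcal F$ and sends $3K$ numbers per test input instead of two. Our lower bounds are worst-case over $\mathcal F$. The optimal error averaged over a smooth Gaussian prior remains open, as does the minimax error for kernel balls with unequal designs.
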